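# Mean-field annealing down to zero temperature: the critical cooling exponent for bounded-gap schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous mean-field update of Puzicha, Hofmann and Buhmann is analyzed when the temperature is lowered to zero during the iteration. Suppose that every site is visited with bounded gaps, and that $T(t)^{-3}$ is non-decreasing with bounded increments. We prove that the assignment probabilities then converge, for every cost function and every initial condition. As $T\to0$, the limit is optimal with respect to changes at a single site, and it belongs to a finite set determined by the costs alone. This covers the power laws $T(t)=(t+t_0)^{-\gamma}$ with $0<\gamma\le 1/3$. The exponent $1/3$ is optimal for bounded-gap schedules: for every $\gamma\in(1/3,1]$ and large $t_0$, we construct a clustering criterion, an initial condition and a sequence of complete sweeps, in two different orders, whose iterates do not converge. Convergence can also fail under geometric cooling, and under arbitrarily slow cooling if the gaps are unbounded.

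*Keywords:* Clustering; Deterministic annealing; Mean-field approximation; Cooling schedule; O-minimal geometry

## 1. Introduction

*Deterministic annealing* replaces a combinatorial clustering problem by a family of smooth problems indexed by a temperature, and follows a solution while the temperature falls [1,2]. Puzzicha, Hofmann and Buhmann [3] formulated the method for arbitrary clustering criteria. Their Theorem 1 asserts convergence of the asynchronous mean-field update at a *fixed* temperature. The annealing algorithm, however, interleaves updates with cooling. At zero temperature the fixed points can form continua, and a result for each fixed temperature does not tell whether the annealed iterates settle.

Several related convergence theories are available. For a fixed objective, the Kurdyka–Łojasiewicz inequality gives convergence of cyclic block methods to stationary points [4,5]. Baqué et al. [6] applied it to a proximal mean-field update, and Caprio et al. [7] recently obtained contraction rates under a spectral condition. The tempered EM algorithm has been analyzed for temperatures with a positive limit [8]. Results for vanishing regularization concern the convex optimal transport problem [9,10] and variable smoothing methods [11,12]. For stochastic annealing, the cooling rates that yield global minima are known [13]. We know of no earlier theorem on pointwise convergence of mean-field annealing for arbitrary costs as $T\to0$.

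This paper addresses two questions: (i) which cooling rates guarantee convergence for all criteria, and (ii) where this guarantee ends. For schedules with bounded gaps, we show that bounded increments of $T^{-3}$ suffice (Section 2). Ties and degenerate stationary points are allowed. We then show that the exponent 3 cannot be lowered for this class of schedules, and that the restriction on the gaps cannot be dropped (Section 3). All proofs are given in the Appendix.

## 2. Convergence of mean-field annealing

### 2.1. Updates and schedules

Let $\mathcal H$ be any real cost function on the assignments of $N$ objects, or *sites*, to $K\ge2$ clusters. A factorial distribution is described by an $N\times K$ matrix $q$ whose rows $q_i$ are probability vectors. Denote the polytope of these matrices by $Q$ and its relative interior by $Q^\circ$. Norms are Euclidean, and $\nabla$ is the gradient within the affine hull of $Q$.

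Let $H(q)$ be the expected cost. The *mean-field* $h_{i\nu}(q)$ is the expected cost when site $i$ is placed in cluster $\nu$. Both are polynomials, and $h_{i\nu}$ does not depend on $q_i$. With $\beta=1/T$, the free energy divided by the temperature is

$$G_\beta(q)=\beta H(q)-S(q),\qquad S(q)=-\sum_{i,\nu}q_{i\nu}\log q_{i\nu}.$$

Given a site visitation schedule $v(t)$ and temperatures $T(t)=1/\beta_t>0$, the matrix $q(t)$ arises from $q(t-1)$ by replacing row $i=v(t)$ with

$$q_{i\nu}(t)=\frac{\exp[-\beta_t h_{i\nu}(q(t-1))]}{\sum_\mu\exp[-\beta_t h_{i\mu}(q(t-1))]}.\tag{1}$$

For constant temperature this is the update of [3, Theorem 1].

**Definition 1** (Bounded gaps). A schedule has *bounded gaps* if, for some $L$, any $L$ consecutive steps visit every site.

**Definition 2** (Admissible cooling). A non-increasing sequence $T(t)$ is *admissible* if

$$\sup_t\,\bigl[T(t+1)^{-3}-T(t)^{-3}\bigr]<\infty.\tag{2}$$

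Complete sweeps in arbitrary, changing orders have bounded gaps. Constant temperatures, logarithmic cooling and power laws with exponent $\gamma\le1/3$ are admissible. The cooling may also be irregular or chosen adaptively, as long as (2) holds.

### 2.2. The free energy at low temperature

Two geometric properties of $G_\beta$ underlie the analysis. The first locates the almost stationary points.

**Proposition 1.** *There is a finite set $Z\subset Q$, depending only on $\mathcal H$, with the following property. If $\beta_n\to\infty$, $q^n\in Q^\circ$, $q^n\to z$ and $\nabla G_{\beta_n}(q^n)\to0$, then $z\in Z$.*

The second restricts the values that $G_\beta$ takes where its gradient is small.

**Proposition 2.** *There are $c>0$ and finitely many $C^1$ functions $\lambda_1,\dots,\lambda_R$ with bounded derivatives such that, for all large $\beta$ and all $q\in Q^\circ$,*

$$|\nabla G_\beta(q)|\ge c\min_j|G_\beta(q)-\lambda_j(\beta)|.$$

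*The $\lambda_j$ are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$.*

Proposition 1 combines Ax's transcendence theorem [14] with Thom stratifications [15]. Proposition 2 is a parametric form of Kurdyka's argument for gradient inequalities [16].

### 2.3. The convergence theorem

**Theorem 1.** *Let $\mathcal H$ be any cost function, let the schedule have bounded gaps, and let the cooling be admissible. Then the iterates (1) converge to a point $q^*$ from every initial condition in $Q$.*

*(a) If $T(t)\to0$, then $q^*\in Z$, and $q^*_{i\nu}>0$ implies $h_{i\nu}(q^*)=\min_\mu h_{i\mu}(q^*)$.*

*(b) If $T(t)\to T_\infty>0$, then $q^*$ is a stationary point of $G_{1/T_\infty}$.*

The contribution is the zero-temperature case; part (b) is included for completeness. In case (a), no change of a single row lowers $H(q^*)$. In particular, a Boolean limit is a partition that cannot be improved by moving one object.

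The statement in [3] calls the limit a local minimum. For arbitrary initial conditions this has to be weakened, even at fixed temperature. If the costs are invariant under relabeling of the clusters, the uniform matrix is fixed by every update. For $N=K=2$, with unit cost for sharing a cluster, it is a saddle point when $T<1/2$.

The usual descent argument [4] does not prove Theorem 1, because the gradient can be as large as $\beta$ times the recent step lengths. Informally, the iterates may therefore travel a fixed distance while $G_\beta$ drops by only about $T$. Proposition 2 allows a surplus of that size to be stored at a place with gradient about $T$. There it is lost at a rate of about $T^4$ per sweep, so it can last for $T^{-3}$ sweeps. This is the time scale in (2).

## 3. Limits of the convergence guarantee

### 3.1. From cost functions to clustering criteria

In [3], a *clustering criterion* $\mathcal H(\mathbf M;\mathbf D)$ depends on a Boolean assignment matrix $\mathbf M$ and a proximity matrix $\mathbf D$. It is invariant under permutations of objects and of labels. It is non-decreasing in $D_{ij}$ when $i,j$ share a cluster, and non-increasing otherwise. The counterexamples are placed in this class by adding $K$ objects, called *anchors*, which break the label symmetry.

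**Proposition 3.** *Let $\mathcal H_0$ be a cost function for $n$ sites and $K$ clusters, and put $\zeta(q)=\sum_{k=1}^K(1-q_{n+k,k})$. There are a clustering criterion and a proximity matrix for $n+K$ objects such that:*

*(i) when $\zeta=0$, the mean-fields of the first $n$ sites are those of $\mathcal H_0$, up to a common constant;*

*(ii) when $\zeta$ is sufficiently small, $h_{n+k,\nu}\ge h_{n+k,k}+1$ for all $k$ and all $\nu\ne k$.*

All examples start with $\zeta=0$ and a sufficiently low temperature. By (ii) and induction, an anchor updated at time $t$ is then misplaced with probability at most $Ke^{-\beta_t}$. By (i), the other sites see the mean-fields of $\mathcal H_0$ up to $O(\zeta)$.

### 3.2. Power-law cooling

**Theorem 2.** *For every $\gamma\in(1/3,1]$ there are a clustering criterion and a proximity matrix with the following property. For all sufficiently large $t_0$ and $T(t)=(t+t_0)^{-\gamma}$, there are an initial condition and a schedule for which $q(t)$ does not converge. The schedule consists of complete sweeps, each in one of two fixed orders.*

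For $0<a<3$, choose $\gamma\in(1/3,1]$ with $a\gamma\le1$. Then $T^{-a}$ has bounded increments. Hence Theorem 1 becomes false if the exponent 3 in (2) is replaced by $a$.

### 3.3. Unbounded gaps and geometric cooling

**Proposition 4.** *In each of the following situations, convergence fails for some clustering instance with $N=5$, $K=2$, some initial condition, and some schedule of the stated kind.*

*(a) $T(t)$ is any prescribed non-increasing sequence tending to zero, with $T(1)$ sufficiently small, and the schedule visits every site infinitely often.*

*(b) $T(t)=T_0\eta^t$, where $\eta\in(0,1)$ is arbitrary and $T_0$ is sufficiently small, and the schedule alternates between two complete sweeps.*

## 4. Conclusion

We have extended the convergence theory of the asynchronous mean-field update from fixed temperature to the zero-temperature limit. Among power laws, $\gamma=1/3$ is the critical exponent: for bounded-gap schedules, convergence holds for all criteria and initial conditions when $\gamma\le1/3$, and it can fail for each $\gamma\in(1/3,1]$. The counterexamples use specially designed criteria and initial conditions. They leave open whether faster cooling suffices for a single fixed sweep order, for additive criteria, or for almost every initial condition.

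## Appendix

*Definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which contains all semialgebraic sets and the logarithm. We use definable choice, analytic cell decomposition, and the monotonicity theorem, with bounds that are uniform in definable families [17,18]. In particular, a definable function of $\beta$ is eventually $C^1$ and has a limit in $[-\infty,\infty]$. A semialgebraic set splits into finitely many cells, each the graph of an analytic algebraic map over an open subset of a coordinate subspace. Two further results are needed.

*Ax's theorem* [14]. If $w_1,\dots,w_r$, $r\ge1$, are analytic on an interval and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

*Thom stratification* [15]. Let $f$ be a polynomial on a compact semialgebraic set. Every finite semialgebraic partition of the set can be refined into finitely many semialgebraic $C^1$ manifolds, called strata, with the following property. If points $x_n$ of a stratum $Y'$ tend to a point $x$ of a stratum $Y$, then every limit of the spaces $\ker d(f|_{Y'})(x_n)$ contains $\ker d(f|_Y)(x)$.

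The letters $c,C$ denote positive constants that may change from line to line.

**Lemma A.1.** *Let $Y\subset(0,\infty)^n$ be a semialgebraic $C^1$ manifold and $P$ a polynomial. The restriction of $P(q)+\sum_jq_j\log q_j$ to $Y$ has finitely many critical points.*

**Proof.** The critical set is definable. If it is infinite, it contains a non-constant definable analytic arc $q(\tau)$. Put $y_j=\log q_j(\tau)$. Modulo constants, the $y_j$ generate a free abelian group of rank $r\ge1$. Choose integer combinations $w_1,\dots,w_r$ of the $y_j$ that form a basis. Then $y=y^0+Bw$, where $y^0$ is constant and $B$ is an integer matrix of rank $r$. The manifold

$$W=\{q>0:\ \log q\in y^0+\operatorname{im}B\}$$

contains the arc. It is semialgebraic, being defined by monomial equations.

Among the semialgebraic subsets of $Y\cap W$ that contain a subarc, choose $Y'$ of minimal dimension $d$. After shortening the arc, we may take $Y'$ to be a cell. By minimality, its $d$ free coordinates are algebraically independent along the arc. Let $\mathbb K$ be the field of meromorphic functions of $\tau$ that are algebraic over the field generated over $\mathbb R$ by these coordinates. It has transcendence degree $d$. It contains the $q_j$, the $e^{w_a}$, and the entries of the $n\times d$ Jacobian $V$ of the parametrization of $Y'$, evaluated along the arc.

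Since $Y'\subset W$, we have $V=\operatorname{diag}(q)BF$ for a matrix $F$ of rank $d$. The matrix $B^{\mathsf T}\operatorname{diag}(q)B$ is positive definite, so $V^{\mathsf T}B$ has rank $d$. Since $Y'\subset Y$, criticality gives

$$V^{\mathsf T}B\,w=-V^{\mathsf T}\bigl(\nabla P(q)+\mathbf 1+y^0\bigr).$$

These are $d$ independent linear equations for $w$ over $\mathbb K$. Thus $\mathbb K(w)$ has transcendence degree at most $d+(r-d)=r$, contradicting Ax's theorem. □

**Proof of Proposition 1.** Write $q_{i\nu}=x_{i\nu}^2$, with $x$ in the product $\mathbb S$ of $N$ unit spheres. The pullback $\tilde H$ of $H$ is a polynomial, and the pullback $\tilde S$ of $S$ is $C^1$ on all of $\mathbb S$. Take a Thom stratification for $\tilde H$ that refines the partition by the signs of the coordinates.

On a stratum with non-negative coordinates, squaring is a diffeomorphism onto a semialgebraic manifold. After deleting the zero coordinates, Lemma A.1 shows that $\tilde S$ has finitely many critical points on that stratum. Let $Z$ consist of the squares of all these points.

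Let $q^n\to z$ be as in the proposition, and put $x_n=\sqrt{q^n}$, $x=\sqrt z$. Squaring has bounded derivative, so

$$\beta_n\,d\tilde H(x_n)-d\tilde S(x_n)\to0$$

on the tangent spaces of $\mathbb S$. In particular $d\tilde H(x)=0$. Pass to a subsequence that lies in one stratum and whose kernels converge. Let $Y$ be the stratum of $x$. By the Thom condition, every $\xi\in T_xY$ is a limit of tangent vectors $\xi_n$ with $d\tilde H(x_n)\xi_n=0$. Hence $d\tilde S(x)\xi=0$, and $z\in Z$. □

**Proof of Proposition 2.** First we show that, uniformly in $\beta$ and $\varepsilon>0$,

$$\operatorname{meas}\,\{G_\beta(q):\ q\in Q^\circ,\ |\nabla G_\beta(q)|<\varepsilon\}\le C\varepsilon.\tag{A.1}$$

For each value $y$ in this set, choose a point $p(y)$ with $G_\beta(p(y))=y$ and $|\nabla G_\beta(p(y))|<\varepsilon$, definably in $(\beta,\varepsilon,y)$. Apart from finitely many points, the domain of $p$ splits into a uniformly bounded number of intervals on which all coordinates of $p$ are $C^1$ and monotone. Therefore $\int|p'|\le C$. Differentiating $G_\beta(p(y))=y$ gives $1\le\varepsilon|p'(y)|$, and (A.1) follows.

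On the interval $G_\beta(Q^\circ)$ define

$$\varphi_\beta(y)=\inf\{|\nabla G_\beta(q)|:\ G_\beta(q)=y\}.$$

For large $\beta$, a fixed number of definable points $\lambda_j(\beta)$, including the endpoints, divide this interval into open pieces on which $\varphi_\beta$ is monotone. If $y$ lies in such a piece, then $\varphi_\beta\le\varphi_\beta(y)$ between $y$ and one end of the piece. By (A.1), that end is within $C\varphi_\beta(y)$ of $y$. This is the asserted inequality.

Finally, $\lambda_j=O(\beta)$. The limit of $\lambda_j'$ exists and must therefore be finite. □

The next lemma uses a curve argument familiar from the study of asymptotic critical values [19].

**Lemma A.2.** *Let $\Psi$ be bounded, definable and $C^1$ on $(\beta_0,\infty)\times Q^\circ$. For every $\varepsilon>0$ and all sufficiently large $\beta$,*

$$\beta|\partial_\beta\Psi|\le\varepsilon(1+|\nabla\Psi|)\quad\text{on }Q^\circ.$$

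**Proof.** Otherwise the inequality fails along a definable curve $p(\beta)$ for all large $\beta$. Every bounded definable function $a$ satisfies $\beta a'(\beta)\to0$, because the limit exists and a non-zero limit would make $a$ unbounded. Apply this to the coordinates of $p$ and to $\Psi(\beta,p(\beta))$. The chain rule gives $\beta\partial_\beta\Psi=o(1+|\nabla\Psi|)$ along the curve, a contradiction. □

**Proof of Theorem 1.** Direct substitution and Pinsker's inequality give, with $i=v(t)$,

$$G_{\beta_t}(q(t-1))-G_{\beta_t}(q(t))=\mathrm{KL}\bigl(q_i(t-1)\,\|\,q_i(t)\bigr)\ge\tfrac12|q(t)-q(t-1)|^2.\tag{A.2}$$

Take $t>2L$, so that all iterates considered lie in $Q^\circ$. Put

$$\Lambda_t=\sum_{\tau=t-L+1}^t|q(\tau)-q(\tau-1)|.$$

If site $i$ was last updated at time $\tau$, then row $i$ of $\nabla G_\beta(q(t))$ is the projection of $\beta h_i(q(t))-\beta_\tau h_i(q(\tau))$ onto the vectors with sum zero. Hence

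$$|\nabla G_\beta(q(t))|\le C(\beta_t\Lambda_t+\beta_{t+1}-\beta_{t-L+1}),\qquad\beta\in[\beta_t,\beta_{t+1}].\tag{A.3}$$

Suppose first that $\beta_t\to\beta_\infty<\infty$. The temperature changes alter $G$ by a finite total amount, so (A.2) gives $\Lambda_t\to0$. The iterates remain in a compact subset of $Q^\circ$, and by (A.3) all their accumulation points are stationary for $G_{\beta_\infty}$. Lemma A.1 leaves finitely many such points. As the steps tend to zero, (b) follows.

Now let $\beta_t\to\infty$. Condition (2) implies

$$\beta_{t+1}-\beta_t\le C\beta_t^{-2},\qquad\sum_t\beta_t^{-3}=\infty.$$

All estimates below are for large $t$.

*Step 1: a bounded Lyapunov function.* Define

$$\sigma(x)=\int_0^x(1+|y|)^{-3/2}dy,\qquad E_j(\beta,q)=\beta\bigl(G_\beta(q)-\lambda_j(\beta)\bigr),\qquad\Psi=\sum_{j=1}^R\sigma(E_j).$$

The function $\Psi$ satisfies the hypotheses of Lemma A.2. Let $\Psi_t$, $V_t$ and $w_t$ be the values of $\Psi$, $\min_j|E_j|$ and $\sum_j\sigma'(E_j)$ at $(\beta_t,q(t))$. Put $a_t=\beta_t^2\Lambda_t$. Proposition 2 and (A.3) give

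$$V_t\le C(a_t+\beta_t^{-1}),\qquad c(1+a_t)^{-3/2}\le w_t\le R,\qquad a_t\le C\beta_t^2.\tag{A.4}$$

Write $\Psi_{t+1}-\Psi_t=p_t-d_{t+1}$, where

$$p_t=\Psi(\beta_{t+1},q(t))-\Psi_t,\qquad d_t=\Psi(\beta_t,q(t-1))-\Psi_t\ge0$$

are the effects of cooling and of updating. Set

$$\Gamma_t=\sum_{k=0}^{L-1}d_{t-k},\qquad U_t=\Psi_t+\sum_{k=0}^{L-1}\Bigl(1-\frac kL\Bigr)d_{t-k}.$$

Then $U_t$ is bounded, and

$$U_{t+1}-U_t=p_t-\Gamma_t/L,\qquad0\le U_t-\Psi_t\le\Gamma_t.\tag{A.5}$$

*Step 2: cooling against descent.* Since $|\partial_\beta E_j|\le C\beta$, one temperature change moves each $E_j$ by $O(1/\beta_t)$. Over a distance of at most 2, $\sigma'$ changes by a factor of at most $3^{3/2}$. Together with (A.3), this gives $|\nabla\Psi(\beta,q(t))|\le Cw_t(1+a_t)$ for $\beta\in[\beta_t,\beta_{t+1}]$. Lemma A.2 yields

$$|p_t|\le\varepsilon_t\,\beta_t^{-3}(1+w_ta_t),\qquad\varepsilon_t\to0.\tag{A.6}$$

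In particular $p_t\to0$.

The update at time $\tau$ lowers all $E_j$ by the same amount $\delta_\tau$, namely $\beta_\tau$ times the divergence in (A.2). Let $\delta$ be the sum of the last $L$ of these amounts. By (A.2) and Cauchy–Schwarz, $\delta\ge c\beta_t\Lambda_t^2$. The logarithms of all entries are $O(\beta_t)$, and $\mathrm{KL}(p\|p')\le\langle p-p',\log p-\log p'\rangle$. Hence also $\delta\le Ca_t$.

The quantity $\Gamma_t$ is the integral of $\sum_j\sigma'(E_j)$ along these $L$ decreases. During the last $\min(1,\delta)$ units of decrease, every $E_j$ is within 2 of its value at time $t$. Therefore

$$c\,w_t\min(1,\beta_t\Lambda_t^2)\le\Gamma_t\le Ca_t.\tag{A.7}$$

Fix $\eta>0$ and suppose $a_t\ge\eta$. We have $\beta_t\Lambda_t^2=\beta_t^{-3}a_t^2$ and $a_t^{3/2}\le C\beta_t^3$. Thus (A.7) and (A.4) give

$$\Gamma_t\ge c_\eta\beta_t^{-3}w_ta_t^{3/2}\ge c'_\eta\beta_t^{-3}(1+w_ta_t).$$

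Comparing with (A.6), we obtain for all $t\ge t(\eta)$:

$$a_t\ge\eta\quad\Longrightarrow\quad U_t-U_{t+1}\ge\frac{\Gamma_t}{2L}\ge c''_\eta\beta_t^{-3}.\tag{A.8}$$

Since $U_t$ is bounded and $\sum\beta_t^{-3}=\infty$, it follows that $\liminf a_t=0$.

*Step 3: convergence of $U_t$.* By definability, the limits

$$\psi_j=\lim_{\beta\to\infty}\sum_k\sigma\bigl(\beta(\lambda_j-\lambda_k)\bigr)$$

exist. We have $E_k=E_j+\beta(\lambda_j-\lambda_k)$, and $\sigma$ is 1-Lipschitz. So (A.4), (A.5) and (A.7) imply

$$\min_j|U_t-\psi_j|\le Ca_t+o(1).$$

Suppose $U_t$ does not converge. Choose a non-degenerate compact interval strictly between its lower and upper limits that contains no $\psi_j$. At late times with $U_t$ in this interval, $a_t$ is bounded away from zero, so $U_{t+1}<U_t$ by (A.8). Upward increments are at most $p_t\to0$. The interval can therefore be crossed upwards only finitely often, a contradiction.

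Thus $U_t$ converges. By (A.5), $\Gamma_t\to0$ and $\Psi_t$ has the same limit. Since $\liminf a_t=0$, some $E_j$ tends to zero along a subsequence, so this limit is $\psi_j$. In the sum

$$\sum_k\Bigl[\sigma\bigl(E_j+\beta_t(\lambda_j-\lambda_k)\bigr)-\sigma\bigl(\beta_t(\lambda_j-\lambda_k)\bigr)\Bigr]=\Psi_t-\psi_j+o(1),$$

all terms have the same sign, and the term $k=j$ equals $\sigma(E_j)$. Hence $E_j\to0$ along the whole sequence, and eventually $w_t\ge1/2$. By (A.7), $\Lambda_t\to0$.

*Step 4: convergence of $q(t)$.* Fix $\rho>0$. By Proposition 1 and compactness, $|\nabla G_{\beta_t}(q(t))|$ is bounded away from zero at late times with $\operatorname{dist}(q(t),Z)\ge\rho$. At those times (A.3) gives $\beta_t\Lambda_t\ge c_\rho$, and so $a_t\ge1$. Then (A.7) and (A.8) imply

$$U_t-U_{t+1}\ge c'_\rho\Lambda_t\ge c'_\rho|q(t)-q(t-1)|.$$

Because $\liminf a_t=0$, the distance to $Z$ is below $\rho$ infinitely often. If it is at least $\rho$ at time $t$, let $\tau<t$ be the last time it was below $\rho$. Then

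$$|q(t)-q(\tau)|\le(U_{\tau+1}-U_{t+1})/c'_\rho,$$

which tends to zero as $t\to\infty$. Hence $\operatorname{dist}(q(t),Z)\to0$. As $Z$ is finite and the steps tend to zero, $q(t)$ converges to some $q^*\in Z$.

Finally, if $h_{i\nu}(q^*)>\min_\mu h_{i\mu}(q^*)$, then (1) forces $q^*_{i\nu}=0$. □

**Proof of Proposition 3.** Define a cost $\mathcal H_1$ on $n+K$ objects as follows. If two anchors share a cluster, the cost is $\max|\mathcal H_0|+2$. Otherwise, give the name $k$ to the cluster containing object $n+k$, and evaluate $\mathcal H_0$ on the first $n$ objects. This cost is invariant under relabeling and satisfies (i). At $\zeta=0$ the gap in (ii) is at least 2, so (ii) follows by continuity.

Let $N=n+K$. Choose a Lipschitz function $\chi$ on $\mathbb R^N$ that equals 1 at $(1,\dots,N)$ and 0 at all other permutations of this vector. With $\pi$ ranging over the permutations of objects, put

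$$\mathcal H(\mathbf M;\mathbf D)=\sum_\pi\chi(\operatorname{diag}\mathbf D^\pi)\,\mathcal H_1(\mathbf M^\pi)+\kappa\operatorname{tr}\mathbf D+\sum_{i\ne j}\sum_\nu M_{i\nu}M_{j\nu}D_{ij}.$$

This function has both permutation invariances, and it is monotone in the required sense when $\kappa$ is large. At $\mathbf D=\operatorname{diag}(1,\dots,N)$ it equals $\mathcal H_1$ plus a constant. □

For Theorem 2 we need sites with prescribed entropy profiles. Given numbers $c_1,\dots,c_K$, not all equal, put $\mathcal Z(\theta)=\sum_\nu e^{-\theta c_\nu}$. Under the Gibbs distribution $e^{-\theta c_\nu}/\mathcal Z(\theta)$, their mean $X(\theta)=-(\log\mathcal Z)'(\theta)$ is strictly decreasing. Let $I(x)$ be the negative entropy of the Gibbs distribution with mean $x$. Then $I$ is analytic and convex, and $I'(X(\theta))=-\theta$.

**Lemma A.3.** *Let $m\ge3$ be odd. For every sufficiently small $\varepsilon\ge0$, there are $K$ and $c_1,\dots,c_K$ such that, near $x=1$,*

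$$I(x)=\mathrm{const}-\log x+\varepsilon(x-1)^m+O(|x-1|^{m+1}).$$

**Proof.** Gauss–Laguerre quadrature provides distinct nodes $a_0,\dots,a_m$ and positive weights $w_k$ such that $\sum_kw_ke^{-\theta a_k}$ agrees with $\int_0^\infty e^{-\theta a}da=1/\theta$ through order $m$ at $\theta=1$. Up to signs, the Jacobian of these $m+1$ derivatives with respect to the nodes has entries

$$w_ke^{-a_k}\bigl(ja_k^{j-1}-a_k^j\bigr),\qquad0\le j,k\le m.$$

It is invertible, because the polynomials $ja^{j-1}-a^j$ form a basis of the polynomials of degree at most $m$.

By the implicit function theorem, we can make the weights rational and adjust the nodes to match $1/\theta+\varepsilon(\theta-1)^m$ through order $m$. Repeat each node in proportion to its weight. Then

$$X(\theta)=1/\theta-\varepsilon m(\theta-1)^{m-1}+O(|\theta-1|^m).$$

Since $m-1$ is even, inversion gives $I'(x)=-1/x+\varepsilon m(x-1)^{m-1}+O(|x-1|^m)$. □

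**Proof of Theorem 2.** Since $\gamma>1/3$, we can choose $b\in(0,1)$ and an odd $m\ge3$ with

$$2+b-2b/m>1/\gamma.\tag{A.9}$$

Constants below do not depend on $t_0$, which is chosen last. The letter $T$ denotes the current temperature. It changes by $O(T^2)$ per sweep, because $\gamma\le1$.

*Step 1: the instance.* There are four main sites, with values $c_{i\nu}$ and means $x_i=\sum_\nu c_{i\nu}q_{i\nu}$. Site 1 is given by Lemma A.3 with $\varepsilon=0$, and site 3 by the same lemma with a fixed $\varepsilon>0$. Sites 2 and 4 carry the values $\pm1$ equally often. Repeating the lists gives a common $K$ and changes the profiles $I_i$ only by constants. Up to a constant, $I_2=I_4=J$, where $J(0)=0$ and $J'=\operatorname{artanh}$. Take the cost function whose expectation is

$$H_0=AB,\qquad A=x_1x_3-1,\qquad B=x_2-x_4,$$

and add anchors by Proposition 3.

A *forward* sweep visits $4,3,2,1$, and a *backward* sweep visits $2,3,4,1$. Both then visit the anchors. Successive main updates thus alternate between the two factors, and $\zeta=O(e^{-\beta})$. A main update sets $x_i=X_i(\beta\partial_iH_0)+O(\beta e^{-\beta})$.

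Let $\mathcal B_r$ be the closed cube of radius $r$ about $(1,0,1,0)$. Fix $r\le1/4$ so that $\mathcal B_{2r}$ lies in the product of the ranges of the $X_i$. An update of site $i$ that ends in $\mathcal B_r$ leaves

$$I_i'(x_i)+\beta\partial_iH_0=O(\beta e^{-\beta}).\tag{A.10}$$

Up to an error of this size, it leaves $\beta B=\alpha_i$ for odd $i$ and $\beta A=\alpha_i$ for even $i$, where

$$\alpha_1=-\frac{I_1'(x_1)}{x_3},\quad\alpha_3=-\frac{I_3'(x_3)}{x_1},\quad\alpha_2=-J'(x_2),\quad\alpha_4=J'(x_4).$$

Put $s=x_3-1$ and $u=x_2$. Define

$$f(s)=I_1\Bigl(\frac1{1+s}\Bigr)+I_3(1+s)-I_1(1)-I_3(1)=\varepsilon s^m+O(|s|^{m+1}),$$

$$e=f(s)+2J(u),\qquad g=|f'(s)|+2|J'(u)|.$$

Let $T_k$, $e_k$, $g_k$ be the values at the start of sweep $k=0,1,\dots$.

Initially the main rows are Gibbs distributions. Choose $s>0$ with $f(s)=2T_0^b$, and put $x_1=1/x_3$, $x_2=0$, $x_4=-T_0\alpha_1$. Then shift $x_1$ by a parameter $\omega\in\Omega_0=[-C_0T_0,C_0T_0]$. We count this shift as main update number 0.

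*Step 2: keeping all moves small.* This is a nested-interval shooting argument. Call a main update *small* if it stays in $\mathcal B_r$ and moves its coordinate by at most $C_0T$. Suppose that on a compact parameter interval $\Omega_n$:

- the main updates up to number $n$ are small, and the current $x$ lies in $\mathcal B_{r/2}$;
- the move in update $n$ takes both values $\pm C_0T$.

Consider the factor containing the site of update $n$. Before that update its modulus was at most $C_1T$, by (A.10) or by the initialization, where $C_1$ is independent of $C_0$. The derivatives of $A$ and $B$ in their own variables have fixed signs and moduli in $[1/2,2]$. Hence, at the two extreme moves, the field $\beta\partial_jH_0$ of either possible next site $j$ has opposite signs and modulus at least $(C_0/2-C_1)/2$.

Fix $C_0$ so large that these fields send $X_j$ beyond the two opposite faces of $\mathcal B_{2r}$. By continuity, there is a compact subinterval $\Omega_{n+1}\subset\Omega_n$ on which update $n+1$ is small and its move takes both extreme values. The construction can therefore be continued for either choice of the next sweep, as long as $x$ stays in $\mathcal B_{r/2}$. Throughout, $A,B=O(T)$.

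We also need the following fact:

$$\text{after update }n,\ x\text{ varies by }O(T)\text{ over }\Omega_n.\tag{A.11}$$

Let a dot denote $d/d\omega$, and let $i$ be the site of update $n$. We claim that after this update $\dot x_i\ne0$ and $|\dot q_i|\le C_2|\dot x_i|$, while every row before the update had derivative at most $C_3T|\dot x_i|$. This is clear for $n=0$.

An anchor update has Jacobian $O(\beta e^{-\beta})$, so it keeps all rows other than $i$ at derivative $O(T|\dot x_i|)$. For the next main site $j$, modulo a constant vector,

$$\dot h_j=(c_{j\nu})_\nu\,\partial_i\partial_jH_0\,\dot x_i+O(T|\dot x_i|),\qquad\tfrac12\le|\partial_i\partial_jH_0|\le2.$$

After its update, $\dot q_j=-\beta(\operatorname{diag}q_j-q_jq_j^{\mathsf T})\dot h_j$. Since the update is small, the variance of the $c_{j\nu}$ under $q_j$ is bounded below. For large $t_0$ we obtain

$$|\dot x_j|\ge c\beta|\dot x_i|,\qquad|\dot q_j|\le C\beta|\dot x_i|,$$

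with $c,C$ independent of $C_2,C_3$. The induction closes for $C_2\ge C/c$ and $C_3=C_2/c$.

Consequently $x_i$ is monotone and bounded on $\Omega_n$, and the state before update $n$ varies by $O(T)$. Since update $n$ is small, (A.11) follows.

*Step 3: motion and energy.* In a forward sweep, site 3 changes $A$ from $T\alpha_4$ to $T\alpha_2$, and site 2 changes $B$ from $T\alpha_3$ to $T\alpha_1$. In a backward sweep both changes are reversed. Evaluating all terms at the start of the sweep causes errors $O(T^2)$. Since $A,B=O(T)$,

$$\alpha_1-\alpha_3=(1+s)f'(s)+O(T),\qquad\alpha_4-\alpha_2=2J'(u)+O(T).$$

One sweep therefore produces

$$(\Delta s,\Delta u)=\pm T(1+s)\bigl(-2J'(u),\,f'(s)\bigr)+O(T^2),\tag{A.12}$$

with the plus sign for a forward sweep. By the same reasoning, every main update after number 0 that is followed by a small update moves its coordinate by $O(T(g+T))$.

Consider $\Phi=\beta AB+\sum_iI_i(x_i)$, which equals $\mathrm{const}+e+O(T)$. By (A.10) and convexity, a main update changes $\Phi$ by an amount between $-C|\Delta x_i|^2$ and 0, up to $O(\beta e^{-\beta})$. A temperature change contributes $O(T^2\Delta\beta)=O(|\Delta T|)$. Summing, and bounding the last move simply by $C_0T$, gives for $k\le l$

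$$-C\Bigl(T_k+\sum_{k\le j<l}T_j^2(g_j+T_j)^2\Bigr)\le e_l-e_k\le CT_k.\tag{A.13}$$

*Step 4: choosing the sweeps.* Write $a\asymp a'$ if $a/a'$ lies between two positive constants. Fix $\rho>0$ so small that, for $|s|,|u|\le2\rho$, we have $f(s)\asymp s^m$ and $f'(s)\asymp s^{m-1}$ when $s\ne0$, and $|e|\le Cg$. We also require that these bounds on $s,u$, together with $A,B=O(T)$, imply $x\in\mathcal B_{r/4}$.

By (A.13), $e\le3T_0^b$. As long as $s\ge-3\rho/2$, this gives $s\le\rho$ and $u^2\le C(\rho^m+T_0^b)\le\rho^2$, for small $\rho$ and large $t_0$. Since all moves are $O(T)$, maintaining $s\ge-3\rho/2$ is enough to continue Step 2 indefinitely.

Choose $C_4$ so that $s,u,e$ vary by at most $C_4T$ over the current parameter interval, and change by at most $C_4T$ in one sweep. Before each sweep, let $\bar s,\bar u,\bar e$ be their values at the midpoint of the interval. Repeat the following three phases.

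1. *Wait.* While $\bar e<3T^b$, sweep forward if $\bar u<0$ and backward otherwise.
2. *Leave.* Sweep forward until $\bar s\le-\rho$.
3. *Return.* Sweep backward until $\bar u\le0$.

We show that every phase ends, and that each waiting phase begins, at some sweep $k$, with

$$|u|\le3C_4T_k,\qquad e\ge2T_k^b\tag{A.14}$$

for all remaining parameters. This holds at $k=0$, and it implies $s>0$.

*Waiting.* Assume inductively that $|u|\le3C_4T_k$ and $e\ge T_k^b$. At a waiting sweep $j$ we have $T_k^b\le e\le4T_j^b$. Thus $T_j\asymp T_k$, $s>0$, and

$$g_j\asymp f'(s)\asymp T_j^{\,b(1-1/m)}.$$

This is much larger than $T_j$. By (A.12), the sweep moves $u$ by $o(T_j)$, and moves it towards zero whenever $|u|>C_4T_j$. The bound on $u$ persists.

By (A.13) and (A.9), the total loss of $e$ in this phase is at most

$$CT_k+C\sum_{j\ge k}T_j^{\,2+2b(1-1/m)}\le CT_k+CT_k^{\,2+2b(1-1/m)-1/\gamma}=o(T_k^b).$$

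So $e\ge T_k^b$ persists too. As $T_j\to0$, the phase ends at some sweep $l$. At that time $|u|\le C_5T_l$ and $e\ge3T_l^b-C_4T_l$, for a fixed $C_5\ge3C_4$.

*Leaving and returning.* Assume inductively that

$$e\ge2T_l^b,\qquad u\ge-C_5T_l,\qquad s\ge-3\rho/2.$$

Then $g\ge cT_l^b$ and $f'(s)+2J'(u)\ge g/2$. By (A.12), each forward sweep increases $u-s$ by at least $cT_jg_j$, and each backward sweep decreases it by at least that much. Since $u-s$ is bounded, $\sum T_jg_j\le C$ over these two phases. By (A.13), the loss of $e$ is $O(T_l)$, so the first assumption persists.

While leaving, $u\le0$ implies $f'(s)\ge g/2$, so $u$ increases. If $u>0$, one sweep cannot take it below $-C_4T_j$. The bound on $s$ follows from the stopping rule.

While returning, the stopping rule gives $u\ge-2C_4T_j$ after each sweep $j$. If $s\le-\rho/2$, then $2J(u)\ge-f(s)\ge c\rho^m$. In that case $u$ exceeds a positive constant, and a backward sweep increases $s$. This also shows that the return phase is non-empty.

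All three assumptions persist. Both phases end, because $g_j\ge cT_l^b$ and $\sum_jT_j=\infty$. The stopping rule for the return phase restores (A.14).

Finally, choose $\omega\in\bigcap_n\Omega_n$. The resulting trajectory has $s>0$ infinitely often and $s\le-\rho/2$ infinitely often. Hence $q(t)$ does not converge. □

**Proof of Proposition 4.** Both examples have three main sites and two anchors.

(a) Put $y_i=q_{i1}$ and $H_0=2(y_1+y_2)+y_3(y_1-y_2)$. Update site 1 once, so that $y_1>0$, and then cycle through the other four sites only. Then $y_2\to0$ and $\zeta\to0$, and consequently $y_3\to0$. Stop after a full cycle that ends with $y_3<1/4$. Next keep $y_2>0$ fixed and cycle through the other four sites. Now $y_1\to0$ and $y_3\to1$, and we stop when $y_3>3/4$. Alternating these stages gives the required schedule.

(b) Put $x_i=q_{i1}-q_{i2}$ and $H_0=-x_1(x_2+x_3-1)$. Alternate the orders $2,3,1$ and $3,2,1$, each followed by the anchors. Let $\beta$ be the inverse temperature at the first step of a sweep, and put $\xi=\beta x_1$. The first two updates give $\tanh\xi+o(1)$ and $\tanh(\xi/\eta)+o(1)$. The third gives

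$$x_1=\tanh\bigl(\eta^{-2}\beta(x_2+x_3-1)+o(1)\bigr),$$

where all errors tend to zero uniformly as $\beta\to\infty$.

Since $2\tanh1>1$, for small $T_0$ the value $\xi=0$ leads to a negative next value of $\xi$, and $\xi=1$ leads to a next value above 1. Nested intervals give an initial $x_1$ for which $\xi\in[0,1]$ in every sweep. Then $x_1\to0$, so $x_2+x_3\to1$ at the ends of sweeps. Thus $\xi$ tends to the positive solution $\xi^*$ of $\tanh\xi+\tanh(\xi/\eta)=1$. The variable $x_2$ has the two distinct accumulation points $\tanh\xi^*$ and $\tanh(\xi^*/\eta)$. □
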